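# Sharp Error Bounds for Monotone Quasi-Variational Inequalities without the Openness Condition

Claude

*Autonomous unpublished manuscript*

Let $X$ be a compact convex set in a locally convex Hausdorff space $E$, and let $S:X\to2^X$ be continuous with nonempty closed convex values. Let $T:X\to 2^{E'}$ be monotone, with every functional in its range having oscillation at most $\omega<\infty$ on $X$. With no continuity assumption on $T$, it is shown that some $\hat y\in S(\hat y)$ satisfies $\langle u,\hat y-x\rangle\le\omega/2$ for all $x\in S(\hat y)$ and $u\in T(x)$. For 3-cyclically monotone $T$ the bound is $\omega/e$. If $X$ is metrizable and the values of $S$ have dimension at most $d$, the constants become $d/(2d+2)$ and $(d/(d+1))^{d+1}$. All four constants are best possible, even for single-valued weak\*-continuous $T$. For sequentially compact $X$, we also determine the locally convex topologies on $E'$, at least as fine as the weak\* topology, for which continuity of a single-valued monotone $T$ guarantees an exact solution.

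## 1

Throughout, $E$ is a real locally convex Hausdorff space with dual $E'$; the complex case follows by taking real parts. The set $X\subset E$ is nonempty, compact and convex. A *constraint map* is a map $S:X\to2^X$ that is upper and lower semicontinuous and has nonempty closed convex values. Its fixed point set $F:=\{y\in X:y\in S(y)\}$ is compact, and it is nonempty by the Fan–Glicksberg theorem [7, 9].

A map $T:X\to2^{E'}$, always taken to have nonempty values, is *$n$-cyclically monotone* if
$$\sum_{i=1}^n\langle u_i,x_{i+1}-x_i\rangle\le0\qquad\text{whenever }u_i\in T(x_i),\ x_{n+1}=x_1 .$$
It is *monotone* if this holds for $n=2$, and *cyclically monotone* if it holds for every $n$. We write
$$\omega=\omega(T):=\sup\{\langle u,x-x'\rangle: u\in T(X),\ x,x'\in X\}.$$
For $y\in F$ we consider the two errors
$$\alpha(y):=\sup_{x\in S(y)}\sup_{u\in T(x)}\langle u,y-x\rangle,\qquad 
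\alpha^*(y):=\sup_{x\in S(y)}\sup_{w\in T(y)}\langle w,y-x\rangle .$$
For monotone $T$ we have $0\le\alpha\le\alpha^*\le\omega$. A *solution* of the quasi-variational inequality is a point of $F$ at which $\alpha^*=0$.

Shih and Tan [14, Theorem 1] obtain a solution in two steps. They first show, for monotone $T$, that $\alpha$ vanishes somewhere on $F$, provided the set $\Sigma_1=\{y\in X:\alpha(y)>0\}$ is open. They then pass from $\alpha$ to $\alpha^*$ using weak\* lower semicontinuity of $T$ along lines. Their Theorem 2 verifies the openness condition when $S$ is continuous and $T$ is lower semicontinuous for the strong topology of $E'$.

Later existence theorems enlarge the class of spaces, sets or operators [1, 5, 11, 12], or use Mosco continuity of $S$ [10]. On the negative side, Cubiotti [6] refuted some proposed existence theorems for implicit variational inequalities. Frasca and Villani [8] showed that weak\* continuity of $T$ does not suffice even when $S\equiv X$. An example of the latter kind cannot be monotone, since $\Sigma_1$ is open whenever $S$ is constant.

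Here we ask how much of the conclusion in [14] survives when the openness condition is deleted. To our knowledge, no quantitative answer has been published. Section 2 gives upper bounds for the least value of $\alpha$. Section 3 shows that they are exact, and that monotonicity together with continuity along lines does not improve the elementary bound for $\alpha^*$. Section 4 determines, for sequentially compact $X$ and single-valued $T$, how far the strong topology can be weakened.

We shall use the following standard form of the existence theorem (cf. [14, Theorem 4] and [11]).

**Theorem A.** *Let $S$ be a constraint map, and let $U:X\to E'$ be such that $(y,x)\mapsto\langle U(y),x\rangle$ is continuous on $X\times X$. Then some $\hat y\in F$ satisfies $\langle U(\hat y),\hat y-x\rangle\le0$ for all $x\in S(\hat y)$.*

Indeed, the set of minimizers of $U(y)$ on $S(y)$ is nonempty, closed and convex. It depends upper semicontinuously on $y$ by Berge's maximum theorem [2], so the Fan–Glicksberg theorem applies.

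## 2

The constants come from an inequality for triangular arrays.

**Lemma 1.** *Let $\omega\ge0$, let $\lambda_1,\dots,\lambda_n>0$ have sum $1$, and put $\Lambda_j:=\lambda_1+\dots+\lambda_j$. Let the real numbers $\beta_j$ and $b_{ij}$ $(i<j)$ satisfy*
$$\beta_j\le\omega,\qquad b_{ij}+\beta_j\le\omega ,\tag{1}$$
*and put*
$$R_j:=\sum_{i<j}\lambda_ib_{ij}+\sum_{i>j}\lambda_i\beta_i .$$

(a) *For some $j$ we have $R_j\le\frac12(1-\frac1n)\,\omega$.*

(b) *Suppose also that*
$$b_{ij}+b_{jk}+\beta_k\le\omega\qquad(i<j<k).\tag{2}$$
*Then $R_j\le(1-\frac1n)^n\omega$ for some $j$ such that $\sum_{i>j}\lambda_i/\Lambda_i<1$.*

*Proof.* Part (a) follows from
$$\sum_j\lambda_jR_j=\sum_{i<j}\lambda_i\lambda_j(b_{ij}+\beta_j)\le\frac\omega2\Big(1-\sum_j\lambda_j^2\Big)\le\frac\omega2\Big(1-\frac1n\Big).$$

For (b), let $m$ be the least index with $\sum_{i>m}\lambda_i/\Lambda_i<1$. Define a probability vector $\mu$ by
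$$\mu_j:=0\quad(j<m),\qquad \mu_j:=\lambda_j/\Lambda_j\quad(j>m),\qquad \mu_m:=1-\sum_{j>m}\mu_j .$$
Then $\mu_m\le\lambda_m/\Lambda_m$. This follows from the minimality of $m$ if $m>1$, and from $\lambda_1/\Lambda_1=1$ if $m=1$. For $j>m$ we have $\Lambda_{j-1}=(1-\mu_j)\Lambda_j$. Hence, by the inequality of arithmetic and geometric means,
$$\gamma:=(1-\mu_m)\Lambda_m=\prod_{j=1}^n(1-\mu_j)\le\Big(1-\frac1n\Big)^n .$$
It therefore suffices to prove $\sum_j\mu_jR_j\le\gamma\omega$.

Put $a_i:=\mu_i\Lambda_i$. Then $0\le a_i\le\lambda_i$, with $a_i=\lambda_i$ for $i>m$, and
$$\gamma+\sum_{i\le j}a_i=\Lambda_j\qquad(j\ge m).$$
In particular, $\sum_i(\lambda_i-a_i)=\gamma$. Put also
$$h_j:=\omega-\beta_j,\qquad g_j:=\max\{0,b_{1j},\dots,b_{j-1,j}\}.$$
By (1) and (2), we have $g_j\le h_j$, and $b_{ij}\le h_j-g_i$ for $i<j$. Thus $\lambda_ib_{ij}\le(\lambda_i-a_i)g_j+a_i(h_j-g_i)$, and for $j\ge m$,
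$$R_j\le\gamma g_j+\sum_{i<j}a_i(h_j-g_i)+\sum_{i>j}a_i(\omega-h_i).\tag{3}$$

Multiply (3) by $\mu_j$ and sum over $j$. The coefficient of $g_j$ on the right is $\mu_j(\gamma-\Lambda_jM_j)$, where $M_j:=\sum_{i>j}\mu_i$. This coefficient is nonnegative, because $\Lambda_mM_m=\gamma$ and, for $j>m$,
$$\Lambda_jM_j=\Lambda_j(M_{j-1}-\mu_j)\le\Lambda_j(1-\mu_j)M_{j-1}=\Lambda_{j-1}M_{j-1}.$$
We may therefore replace every $g_j$ by $h_j$ in the summed inequality. This gives
$$\sum_j\mu_jR_j\le\sum_j\mu_j\Big(\Lambda_jh_j-\sum_ia_ih_i+(1-\Lambda_j)\omega\Big)=\Big(1-\sum_ja_j\Big)\omega=\gamma\omega .\qquad\square$$

The choice of $m$ and $\mu$ is modelled on the threshold rules of the secretary problem; compare [4].

**Theorem 1.** *Let $X$ be metrizable, let $d\ge1$, and let $S$ be a constraint map with $\dim S(y)\le d$ for all $y\in F$. Let $T:X\to2^{E'}$ be monotone with $\omega<\infty$. Then*

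(i) *there is a point $\hat y\in F$ with $\alpha(\hat y)\le\dfrac{d}{2d+2}\,\omega$;*

(ii) *if $T$ is 3-cyclically monotone, there is a point $\hat y\in F$ with $\alpha(\hat y)\le\Big(\dfrac d{d+1}\Big)^{d+1}\omega$.*

*Proof.* Let $c$ be the asserted bound, and assume that $\alpha>c$ throughout $F$.

**Step 1.** For each $p\in F$ choose $z_p\in S(p)$, $u_p\in T(z_p)$ and $\varepsilon_p>0$ so that the affine function
$$\ell_p(x):=\langle u_p,x-z_p\rangle$$
satisfies $\ell_p(p)>c+2\varepsilon_p$. Let $B_p:=\max_X\ell_p$. By the definition of $\omega$, we have $\ell_p\ge B_p-\omega$ on $X$. Monotonicity says that $\ell_p(z_q)+\ell_q(z_p)\le0$. Consequently
$$B_q\le\omega,\qquad \ell_p(z_q)+B_q\le\omega\qquad(p,q\in F).\tag{4}$$
If $T$ is 3-cyclically monotone, then $\ell_p(z_q)+\ell_q(z_r)+\ell_r(z_p)\le0$, and so
$$\ell_p(z_q)+\ell_q(z_r)+B_r\le\omega\qquad(p,q,r\in F).\tag{5}$$

**Step 2.** Let $\rho$ be a metric for $X$. By uniform continuity, choose $r_p>0$ such that $\rho(x,x')<r_p$ implies $|\ell_p(x)-\ell_p(x')|<\varepsilon_p$. Since $S$ is lower semicontinuous,
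$$V_p:=\{y\in X:\ \ell_p(y)>c+2\varepsilon_p,\ \text{and }\rho(x,z_p)<r_p\text{ for some }x\in S(y)\}$$
is an open neighborhood of $p$. Take a finite set $P\subset F$ and continuous functions $\varphi_p\ge0$ on $X$, $p\in P$, such that $\varphi_p$ vanishes off $V_p$ and $\sum_p\varphi_p=1$ on $F$.

Apply Theorem A to $U:=\sum_p\varphi_pu_p$. Let $\hat y\in F$ be the resulting point, and put $\lambda_p:=\varphi_p(\hat y)$. Then $\sum_p\lambda_p\ell_p$ attains its minimum over $S(\hat y)$ at $\hat y$. Since $\hat y\in V_p$ whenever $\lambda_p>0$, it follows that
$$\sum_p\lambda_p(\ell_p(x)-\varepsilon_p)>c\qquad\text{for all }x\in S(\hat y).\tag{6}$$

We may arrange that at most $d+1$ weights are positive. Suppose there are more. Then there is a nonzero vector $(\xi_p)$, supported on the positive weights, such that $\sum\xi_p=0$ and $\sum\xi_p(\ell_p-\varepsilon_p)$ is constant on $S(\hat y)$, since these are at most $d+1$ linear conditions. Changing the sign of $\xi$ if necessary, we may take the constant to be nonnegative. Replace $\lambda$ by $\lambda+t\xi$, increasing $t\ge0$ until another weight vanishes. This preserves (6), and we repeat as needed.

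**Step 3.** Label the points of positive weight $1,\dots,n$, where $n\le d+1$, so that $r_1\ge\dots\ge r_n$. Since $\hat y\in V_j$, there is $x_j\in S(\hat y)$ with $\rho(x_j,z_j)<r_j$. The ordering gives
$$\ell_i(x_j)-\varepsilon_i\le\ell_i(z_j)\qquad(i\le j),$$
and the right side is zero for $i=j$. For $i>j$ we have $\ell_i(x_j)-\varepsilon_i\le B_i$.

Set $b_{ij}:=\ell_i(z_j)$ and $\beta_i:=B_i$. Substituting $x_j$ in (6) yields $R_j>c$ for every $j$. By (4) and (5), Lemma 1 applies. Both of its bounds increase with $n$, and $n\le d+1$, so some $R_j$ is at most $c$. This is a contradiction. $\square$

Without a metric, the functionals can no longer be ordered by their moduli of continuity. We use instead a sequence of coverings, each adapted to all the preceding ones.

**Theorem 2.** *Let $S$ be a constraint map on an arbitrary nonempty compact convex set $X\subset E$, and let $T:X\to2^{E'}$ be monotone with $\omega<\infty$. Then*

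(i) *there is a point $\hat y\in F$ with $\alpha(\hat y)\le\omega/2$;*

(ii) *if $T$ is 3-cyclically monotone, there is a point $\hat y\in F$ with $\alpha(\hat y)\le\omega/e$.*

*Proof.* Again assume that $\alpha$ exceeds the asserted bound $c$ throughout $F$. Step 1 above used neither metrizability nor dimension, and we keep its notation and conclusions.

**Step 1.** We construct finite sets $P_1,P_2,\ldots\subset F$ inductively. Given $P_1,\dots,P_{j-1}$ and $q\in F$, let $V_q^j$ be the set of $y\in X$ such that $\ell_q(y)>c+2\varepsilon_q$ and some $x\in S(y)$ satisfies
$$\ell_p(x)<\ell_p(z_q)+\varepsilon_p\qquad\text{for all }p\in P_1\cup\dots\cup P_{j-1}.\tag{7}$$
This set is open by lower semicontinuity of $S$. It contains $q$, as one sees by taking $x=z_q$. Choose a finite set $P_j\subset F$ and continuous functions $\varphi_q^j\ge0$, $q\in P_j$, that vanish off $V_q^j$ and have sum $1$ on $F$. Put $\delta:=\min_{p\in P_1}\varepsilon_p>0$.

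**Step 2.** Let $\lambda_1,\dots,\lambda_n>0$ be any weights with sum $1$. Apply Theorem A to
$$U:=\sum_{i=1}^n\lambda_i\sum_{p\in P_i}\varphi_p^iu_p .$$
Let $\hat y\in F$ be the resulting point, and put $\pi_p^i:=\varphi_p^i(\hat y)$. As in (6),
$$\sum_i\lambda_i\sum_{p\in P_i}\pi_p^i(\ell_p(x)-\varepsilon_p)>c+\lambda_1\delta\qquad\text{for all }x\in S(\hat y).\tag{8}$$
Define
$$b_{ij}:=\sum_{p\in P_i}\sum_{q\in P_j}\pi_p^i\pi_q^j\,\ell_p(z_q),\qquad \beta_i:=\sum_{p\in P_i}\pi_p^iB_p .$$
Averaging (4) gives (1). In case (ii), averaging (5) gives (2).

Fix $j$. For each $q\in P_j$ with $\pi_q^j>0$ there is $x\in S(\hat y)$ satisfying (7). Substitute it in (8), using (7) for $i<j$ and $\ell_p\le B_p$ for $i\ge j$. Multiplying by $\pi_q^j$ and summing over $q$, we obtain
$$c+\lambda_1\delta<R_j+\lambda_j\beta_j\qquad(j=1,\dots,n).\tag{9}$$

**Step 3.** In case (i), take $n=j=2$ and $\lambda_1=\lambda_2=\frac12$. Then (9) and (1) give $\omega/2<(b_{12}+\beta_2)/2\le\omega/2$, which is absurd.

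In case (ii), take $\lambda_1=\frac14$ and $\lambda_i=3/(4(n-1))$ for $i>1$. As $n\to\infty$,
$$\sum_{i>1}\frac{\lambda_i}{\Lambda_i}\to\int_{1/4}^1\frac{dt}t=\log4>1 .$$
For large $n$, the index $j$ supplied by Lemma 1(b) is therefore not $1$. Hence (9) gives
$$\frac\omega e+\frac\delta4<\Big(1-\frac1n\Big)^n\omega+\frac{3\omega}{4(n-1)} .$$
Since $\delta$ does not depend on $n$, this fails for large $n$. $\square$

## 3

For each $d$, a single set and a single constraint map give all the lower bounds.

**Theorem 3.** *For each $d\ge1$ there are a space $E$, a metrizable compact convex set $X\subset E$, and a constraint map $S$ whose values are $d$-simplices, with the following property. For every $\varepsilon>0$ there is a single-valued map $T:X\to E'$ with $\omega(T)\le1$ of each of these three kinds:*

(a) *$T$ is monotone, affine and weak\*-continuous, and $\alpha\ge\dfrac d{2d+2}$ on $F$;*

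(b) *$T$ is cyclically monotone and weak\*-continuous, and $\alpha\ge\Big(\dfrac d{d+1}\Big)^{d+1}-\varepsilon$ on $F$;*

(c) *$T$ is cyclically monotone and weak\*-continuous along lines, and $\alpha^*\ge\dfrac d{d+1}-\varepsilon$ on $F$.*

*Proof.* **Step 1.** *The set and the constraint map.* Let $N:=d+1$, let $\Delta$ be the simplex of probability vectors in $\mathbb R^N$, and let $K:=\{1,\dots,N\}\times\Delta$. Let $E$ be the space of finite signed Borel measures on $K$ with the topology $\sigma(E,C(K))$, so that $E'=C(K)$. Let $X$ be the set of probability measures.

Write $[k,\nu]$ for the unit mass at $(k,\nu)$. For $y\in X$ put $\nu_k(y):=y(\{k\}\times\Delta)$, and define
$$S(y):=\operatorname{conv}\{[k,\nu(y)]:1\le k\le N\}.$$
The vertices depend continuously on $y$, so $S$ is a constraint map. Its fixed points are exactly the measures
$$y_\nu:=\sum_k\nu_k[k,\nu],\qquad\nu\in\Delta .$$
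Put $t_k(\nu):=\max\{\nu_k-1/N,0\}$. For each $\nu\in\Delta$, at least one $t_k(\nu)$ is zero.

**Step 2.** *Proof of* (a). Let $\chi(s,t):=2st/(s^2+t^2)$ for $s,t\ge0$, with $\chi(0,0):=0$. This function is symmetric and separately continuous, takes values in $[0,1]$, and satisfies $\chi(t,t)=1$ for $t>0$. Set
$$\psi_k(\nu,\nu'):=\bigl(1-\chi(t_k(\nu),t_k(\nu'))\bigr)\prod_{i<k}\chi(t_i(\nu),t_i(\nu')).$$
Then $\psi_k(\nu,\nu)$ equals $1$ if $k$ is the first index with $t_k(\nu)=0$, and equals $0$ otherwise.

The kernel
$$A\bigl((i,\nu),(j,\nu')\bigr):=\tfrac12\bigl(\psi_i(\nu,\nu')-\psi_j(\nu,\nu')\bigr)$$
on $K\times K$ is Borel, separately continuous and skew-symmetric, and $|A|\le\frac12$. For $x\in E$ put
$$T(x):=\int A(s,\cdot)\,dx(s).$$
Dominated convergence gives $T(x)\in C(K)$. Fubini's theorem gives $\langle T(x),x'\rangle=-\langle T(x'),x\rangle$ for all $x,x'\in E$. Thus the linear map $T$ is monotone and weak\*-continuous. For $x\in X$ we have $|T(x)|\le\frac12$, so the restriction of $T$ to $X$ has $\omega\le1$.

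Given $\nu$, let $k$ be the first index with $t_k(\nu)=0$, and let $z:=[k,\nu]\in S(y_\nu)$. Then
$$\alpha(y_\nu)\ge\langle T(z),y_\nu-z\rangle=\frac{1-\nu_k}2\ge\frac d{2d+2}.$$

**Step 3.** *Proof of* (b). For $n\ge1$ define continuous functions on $[0,1]$ by
$$\eta_n(t):=\max\{1-|t^{-1}-n|,0\}\quad(t>0),\qquad\eta_n(0):=0 .$$
At each $t>0$ their sum is $1$ and at most two of them are nonzero. Let $e_k$ be the indicator function of $\{k\}\times\Delta$, and put $g_{kn}(j,\nu):=e_k(j,\nu)\,\eta_n(t_k(\nu))$.

Fix $0<\delta\le1/N$. Let $\theta:\mathbb R\to[0,1]$ be continuous and nondecreasing, equal to $0$ on $(-\infty,\delta^2/2]$ and to $1$ on $[\delta^2,\infty)$. Put $s_k:=(1-1/N)^{N-k}$ for $0\le k\le N$, so that $s_k-s_{k-1}=s_k/N$. Define
$$T(x):=\sum_{k=1}^Ns_k\Big(-e_k+\sum_n\theta(\langle g_{kn},x\rangle)\,g_{kn}\Big),\qquad x\in X .$$

The sum is finite at each $x$, because $\sum_n\langle g_{kn},x\rangle\le1$. We have $-1\le T(x)\le0$ on $K$, so $\omega\le1$. Each term is the gradient of a convex function, so $T$ is cyclically monotone. For $x'\in E$ we have $\sum_n|\langle g_{kn},x'\rangle|<\infty$. The series for $\langle T(x),x'\rangle$ thus converges uniformly in $x$, and $T$ is weak\*-continuous.

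Given $\nu$, let $k$ now be the *last* index with $t_k(\nu)=0$, and put
$$z:=(1-N\delta)[k,\nu]+\delta\sum_j[j,\nu]\in S(y_\nu).$$
If $t_j(\nu)=0$, then $j\le k$, $\nu_j\le1/N$ and $T(z)(j,\nu)=-s_j$. If $t_j(\nu)>0$, then $\theta(\langle g_{jn},z\rangle)=1$ whenever $\eta_n(t_j(\nu))\ge\delta$. At most one nonzero $\eta_n(t_j(\nu))$ is smaller than $\delta$, so in this case $T(z)(j,\nu)\ge-\delta$. Therefore
$$\langle T(z),y_\nu\rangle\ge-\delta-\sum_{j=1}^k\frac{s_j}N=-\delta-s_k+s_0,\qquad \langle T(z),z\rangle\le-(1-N\delta)s_k .$$
It follows that $\alpha(y_\nu)\ge s_0-(N+1)\delta$. Since $s_0=(d/(d+1))^{d+1}$, a small $\delta$ gives (b).

**Step 4.** *Proof of* (c). Again fix $0<\delta\le1/N$. Put $c_k:=1-(N-k)\delta$. Let $m_1(\nu):=1$, and $m_k(\nu):=\min_{i<k}t_i(\nu)$ for $k>1$. Define
$$f_{kn}(j,\nu):=c_k\,(1-e_k(j,\nu))\,\min\{1,2\eta_n(m_k(\nu))\}.$$
Then $0\le f_{kn}\le1$ and $\sum_{k,n}f_{kn}\le2N$. Hence $Lx:=(\langle f_{kn},x\rangle)_{k,n}$ defines a linear map from $E$ into $\ell^1\subset\ell^2$.

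Let $Q$ be the metric projection of $\ell^2$ onto the closed convex set of nonnegative vectors with sum at most $1$. Put
$$T(x):=\sum_{k,n}Q(2Lx/\delta)_{kn}\,f_{kn}.$$
The series converges uniformly on $K$ and $0\le T(x)\le1$, so $T(x)\in C(K)$ and $\omega\le1$. Moreover,
$$\langle T(x),x'\rangle=(Q(2Lx/\delta),Lx')_{\ell^2}.$$
Since $Q$ is nonexpansive and is the gradient of a convex function, $T$ is weak\*-continuous along lines and cyclically monotone.

Recall that $Q(a)_i=\max\{a_i-\lambda,0\}$, where $\lambda\ge0$ is the least number that makes the sum at most $1$. If $\max a\ge1$, then $Q(a)$ has sum $1$ and is supported on the indices with $a_i>\max a-1$.

Given $\nu$, let $k$ be the first index with $t_k(\nu)=0$. Then $m_k(\nu)>0$, so
$$\max_n\langle f_{kn},y_\nu\rangle=c_k(1-\nu_k)\ge c_k(1-1/N).$$
For $i<k$ we have $\nu_i>1/N$, and for $i>k$ we have $m_i(\nu)=0$. Thus for $i\neq k$,
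$$0\le\langle f_{in},y_\nu\rangle\le(c_k-\delta)(1-1/N)\le c_k(1-1/N)-\delta/2 .$$
Consequently $T(y_\nu)$ is a convex combination of functions $f_{kn}$, for this one $k$, each satisfying $\langle f_{kn},y_\nu\rangle>c_k(1-1/N)-\delta/2$. All of them vanish at $(k,\nu)$. Hence
$$\alpha^*(y_\nu)\ge\langle T(y_\nu),y_\nu-[k,\nu]\rangle\ge1-\frac1N-N\delta ,$$
and a small $\delta$ gives (c). $\square$

Step 2 uses the observation, going back to Baire, that a separately continuous function may have a discontinuous diagonal. The heights $s_k$ in Step 3 are a discrete analogue of the distribution that produces the constant $1/e$ in minimax-regret pricing [3].

Letting $d\to\infty$ and using Theorem 2, we obtain the exact constant for every order of cyclic monotonicity.

**Corollary 1.** *For $n\ge2$, let $\kappa_n$ be the supremum of $\inf_F\alpha$ over all $E$, all $X$, all constraint maps $S$, and all $n$-cyclically monotone $T$ with $\omega(T)\le1$. Then*
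$$\kappa_2=\frac12,\qquad\kappa_3=\kappa_4=\dots=\frac1e .$$
*These values are unchanged if $X$ is required to be metrizable and $T$ to be single-valued and weak\*-continuous.*

The constant in Theorem 3(c) is also exact, and the matching upper bound does not use monotonicity. Suppose that $\dim S(y)\le d$ for all $y$, and put
$$C(y):=\{x\in S(y):x+(x-z)/d\in S(y)\text{ for all }z\in S(y)\}.$$
By the classical Minkowski–Radon inequality, this convex set contains the centroid of $S(y)$. The map $C$ has closed graph because $S$ is continuous, so it has a fixed point $\hat y$. For $z\in S(\hat y)$ and $w\in T(\hat y)$,
$$\langle w,\hat y-z\rangle=\frac d{d+1}\Big\langle w,\hat y+\frac{\hat y-z}d-z\Big\rangle\le\frac d{d+1}\,\omega .$$

We have not determined the best constant for $\alpha^*$ when $T$ is monotone and weak\*-continuous on all of $X$. With no restriction on $d$, Theorem 3(a) places it between $\frac12$ and $1$.

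## 4

The examples above live on a specially chosen set. We now fix the set and ask which topologies on $E'$ force an exact solution. The operators we need are built from running maxima.

**Lemma 2.** *Let $\tau$ be a locally convex topology on $E'$ at least as fine as $\sigma(E',E)$. Let $v_n\to0$ in $\tau$, and let $a>0$. For $x\in X$ put*
$$m_0(x):=a,\qquad m_n(x):=\max\{m_{n-1}(x),\langle v_n,x\rangle\}.$$
*Then*
$$T_0(x):=\sum_{n\ge1}\bigl(m_n(x)-m_{n-1}(x)\bigr)v_n$$
*defines a monotone $\tau$-continuous map from $X$ to $E'$ with $\omega(T_0)<\infty$.*

*Proof.* The sum is finite at each $x$, since $\langle v_n,x\rangle\to0$. A pointwise bounded family of continuous linear functionals on a compact convex set is uniformly bounded there [13, Theorem 2.9]. So $|\langle v_n,x\rangle|\le M$ on $X$ for some $M$ independent of $n$.

The coefficients of $T_0(x)$ are continuous and nonnegative, with sum at most $M$. Thus $\omega(T_0)\le2M^2$. For each $\tau$-continuous seminorm $q$, the tail of the series beyond index $k$ has seminorm at most $M\sup_{n>k}q(v_n)$. Hence $T_0$ is a uniform limit of $\tau$-continuous maps.

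Let $x,x'\in X$, and put $D_n:=m_n(x)-m_n(x')$. If $m_n(x)>m_{n-1}(x)$, then $\langle v_n,x\rangle=m_n(x)$, and so $\langle v_n,x-x'\rangle\ge D_n$. Similarly, if $m_n(x')>m_{n-1}(x')$, then $\langle v_n,x-x'\rangle\le D_n$. Since $D_0=0$,
$$\langle T_0(x)-T_0(x'),x-x'\rangle\ge\sum_n(D_n-D_{n-1})D_n\ge\frac12\sum_n(D_n^2-D_{n-1}^2)\ge0 .\qquad\square$$

The last computation is a discrete form of Tanaka's inequality for the Skorokhod reflection problem [15].

**Theorem 4.** *Let the compact convex set $X$ be sequentially compact, and let $\tau$ be a locally convex topology on $E'$ at least as fine as $\sigma(E',E)$. The following are equivalent:*

(i) *every $\tau$-null sequence in $E'$ converges to zero uniformly on $X$;*

(ii) *the quasi-variational inequality has a solution for every constraint map $S$ and every monotone $\tau$-continuous map $T:X\to E'$.*

*If* (i) *fails, there are such $S$ and $T$ for which the values of $S$ are segments, $\omega(T)<\infty$, and $\inf_F\alpha>0$.*

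*Proof.* **Step 1.** Assume (i), and let $T$ be $\tau$-continuous. By sequential compactness of $X$, the set $\{T(y)|_X:y\in X\}$ is norm compact in $C(X)$. Pointwise and uniform convergence agree on such a set. Thus $y\mapsto T(y)|_X$ is norm continuous, and Theorem A gives (ii).

**Step 2.** Assume that (i) fails. After passing to a subsequence and multiplying by bounded scalars, we have a $\tau$-null sequence $(v_n)$ and points $x_n\to x_\infty$ in $X$ with $\langle v_n,x_n\rangle=1$.

The set $X$ is not a singleton. Choose $x_0\in X\setminus\{x_\infty\}$ and $p\in E'$ with $\langle p,x_\infty-x_0\rangle=1$, and write $\ell(x):=\langle p,x-x_0\rangle$. Let $\varepsilon:=1/32$. After discarding finitely many terms,
$$|\langle v_n,x_0\rangle|<\varepsilon,\qquad|\langle v_n,x_\infty\rangle|<\varepsilon,\qquad\ell(x_n)\le\tfrac43\qquad(n\ge1).$$
Since $v_n\to0$ pointwise and $x_n\to x_\infty$, an inductive choice of subsequence also gives $|\langle v_n,x_k\rangle|<\varepsilon$ for $n\ne k$.

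Let $x:[0,1]\to X$ be the continuous path with $x(0)=x_\infty$ and $x(1/n)=x_n$ that is affine on each interval $[1/(n+1),1/n]$. Take $T_0$ from Lemma 2 with $a=2\varepsilon$, and define
$$t(y):=\min\{1,\max\{\ell(y)-\tfrac23,0\}\},\qquad S(y):=\operatorname{conv}\{x_0,x(t(y))\},\qquad T:=T_0-\varepsilon^2p .$$
Then $S$ is a constraint map, and $T$ is monotone and $\tau$-continuous with $\omega(T)<\infty$.

**Step 3.** We show that $\alpha(y)\ge\varepsilon^2/3$ for every $y\in F$.

If $t(y)=0$, then $\ell(y)\le\frac23$ and $x_\infty\in S(y)$. Since $T_0(x_\infty)=0$,
$$\alpha(y)\ge\langle T(x_\infty),y-x_\infty\rangle=\varepsilon^2(1-\ell(y))\ge\varepsilon^2/3 .$$

If $t(y)>0$, write $y=(1-s)x_0+s\,x(t(y))$ with $0\le s\le1$. From $\frac23<\ell(y)\le\frac43s$ we get $s>\frac12$. The point $z:=(x_0+y)/2\in S(y)$ is a convex combination of $x_0$ and two consecutive terms of the sequence. One of these terms, say $x_k$, has weight at least $\frac18$. Hence
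$$\langle v_k,z\rangle\ge\tfrac18-\varepsilon=3\varepsilon,$$
and the coefficients of $T_0(z)$ have sum at least $\varepsilon$. Whenever the $n$th coefficient is positive, we have $\langle v_n,z\rangle>2\varepsilon$, and so $\langle v_n,z-x_0\rangle>\varepsilon$. Finally, $y-z=z-x_0$ and $\ell(z)\le\frac23$. Therefore
$$\alpha(y)\ge\langle T(z),y-z\rangle\ge\varepsilon^2-\varepsilon^2\ell(z)\ge\varepsilon^2/3 .$$
As $\alpha^*\ge\alpha$, there is no solution. $\square$

When the affine hull of $X$ is dense in $E$, Theorem 4 also covers the set-valued maps of [14, Theorem 2]. The reason is the familiar fact that a weak\* lower semicontinuous monotone map is then single-valued. To see this, let $w_1,w_2\in T(y)$ and $x\in X$. Monotonicity gives $\langle u-w_2,x-y\rangle\ge0$ for all $u\in T(y+t(x-y))$ and $0<t\le1$. Letting $t\to0$ and using lower semicontinuity, we get $\langle w_1-w_2,x-y\rangle\ge0$. By symmetry, $w_1-w_2$ is constant on $X$, and hence is zero. Metrizable compact sets are sequentially compact, so we have in particular the following.

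**Corollary 2.** *Let $X$ be a metrizable compact convex set whose affine hull is dense in $E$, and let $\tau$ be a locally convex topology on $E'$ at least as fine as $\sigma(E',E)$. Theorem 2 of [14] remains true on $X$, with $\tau$ in place of the strong topology, if and only if every $\tau$-null sequence converges to zero uniformly on $X$.*
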